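# Condorcet cycles of the ceteris paribus majority in multicameral legislatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *ceteris paribus* (CP-)majority extends the desirability relation of a coalitional game to a total relation, which may contain cycles. We ask which patterns of cycles can arise when the players are parties with seats in several houses and coalitions are ranked by the houses they carry. We say that a tournament *occurs* if it is the CP-majority relation among some of the parties of such a legislature.

In the three-valued bicameral model studied by Aleandri, Fritz and Moretti, we prove that the tournaments that occur are exactly the *poset tournaments* of structural graph theory. For a tournament on $n$ vertices, $7n+1$ parties and simple majority in both houses suffice.

We then consider every *constitution*, that is, every monotone ranking of the sets of houses in which each house matters. Two elementary kinds always give a transitive CP-majority. Every other constitution with two houses gives exactly the poset tournaments. With three or more houses and freely chosen quotas, every other constitution gives all tournaments, except for one explicit three-valued family and its dual.

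**Keywords:** Social ranking, CP-majority, Desirability, Multi-valued simple games, Poset tournaments

## 1 Introduction

In a weighted voting game any two players are comparable by desirability, since the heavier one can replace the lighter one in any coalition without weakening it. With two houses this fails, because a party may be heavier in one house and lighter in the other. The CP-majority of Haret, Khani, Moretti and Öztürk [10] settles such cases by a vote. Each coalition $S$ containing neither $i$ nor $j$ supports the party whose addition makes it stronger.

Aleandri, Fritz and Moretti [2] characterize the CP-majority and four lexicographic solutions by means of desirability. They apply these solutions to the bicameral model of Musegaas, Borm and Quant [13]. There a coalition has value $2$ if it carries both houses, $1$ if it carries only the Lower House, and $0$ otherwise. For the Dutch parliament their computation returns a transitive CP-majority, although this solution is not transitive in general. This suggests a question: *how much transitivity is forced by the bicameral procedure itself, and how does the answer depend on the procedure?*

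Cycles do arise, even when both houses decide by simple majority (Example 2.3). However, the comparisons won by the party with more seats in the Lower House always form a transitive relation. Our first result, Theorem 4.1, says that for tournaments this is the only restriction. A tournament is the CP-majority relation among some of the parties of a bicameral legislature if and only if its vertices can be ordered so that the forward arcs form a partial order. These are the *poset tournaments*, introduced by Chudnovsky, Kim, Liu, Seymour and Thomassé [4] in the study of domination; see [1] for recent work.

Our second result, Theorem 4.2, covers any number of houses and any monotone ranking of the sets of houses. With seats and quotas unrestricted, it determines exactly when the CP-majority is always transitive, and exactly when every tournament can appear among some of the parties. For approval by a sequence of houses, one house gives the transitive tournaments, two give the poset tournaments, and three give all tournaments.

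The model for these results is McGarvey's theorem [12] that every tournament is a majority relation. We borrow his idea of adding small pieces whose unwanted effects cancel. The difficulty here is that the voters cannot be chosen freely: all coalitions vote, and their ballots are determined by a few weight vectors.

The closest work on the CP-majority is [10], which exhibits a Condorcet-like paradox and studies a single-peakedness restriction. Conditions for transitivity in a related model are discussed in [15]. Friedman, McGrath and Parker [8] and Freixas and Pons [7] determine which rankings of the players are achievable in simple games, where no cycles arise. Fritz and Moretti [9] compare two lexicographic solutions on monotonic coalitional rankings. We know of no earlier description of the CP-majority relations that arise from legislatures with several houses.

The paper is organized as follows. Section 2 gives the definitions. Section 3 proves the basic properties of CP-margins and introduces the construction. Section 4 contains the main results. Section 5 returns to the Dutch parliament, and Section 6 lists what remains open.

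## 2 Notations and preliminary notions

We omit braces and commas in small sets, so $S\cup ij$ means $S\cup\{i,j\}$. A *ranking* is a total and transitive relation. Let $K$ be a set of $k\ge1$ *houses*, and write $X^c=K\setminus X$.

**Definition 2.1.** A *constitution* is a function $\Phi:2^K\to\mathbb R$ such that

- $\Phi(X)\le\Phi(Y)$ whenever $X\subseteq Y$, and
- each house $h$ is *relevant*, meaning that $\Phi(X)<\Phi(X\cup h)$ for some $X$.

We put $\bot=\Phi(\emptyset)$ and $\top=\Phi(K)$. The *dual* constitution is $\Phi^*(X)=-\Phi(X^c)$.

Only the order of the values matters, and we identify constitutions that rank $2^K$ in the same way.

**Definition 2.2.** A *legislature* consists of a finite set $N$ of parties and, for each house $h$, non-negative integer weights $(w^h_i)_{i\in N}$ and a non-negative integer quota $q^h$. With $w^h(S)=\sum_{i\in S}w_i^h$, the houses carried by a coalition $S$ and the value of $S$ are
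$$\kappa(S)=\{h\in K: w^h(S)\ge q^h\},\qquad v(S)=\Phi(\kappa(S)).$$

**Example 2.1.** The *bicameral constitution* $\Phi_B$ of [13, 2] has $K=\{\ell,u\}$ and
$$\Phi_B(\emptyset)=\Phi_B(u)=0,\qquad\Phi_B(\ell)=1,\qquad\Phi_B(\ell u)=2.$$
More generally, the *sequential constitution* on $K=\{1,\dots,k\}$ assigns to $X$ the largest $r\geq 0$ with $\{1,\dots,r\}\subseteq X$.

**Example 2.2.** A constitution is *elementary* if it takes only two values, or if it has value $2$ on $K$, value $0$ on $\emptyset$, and value $1$ elsewhere. It is a *ratification constitution* if, for some house $h$, it has value $2$ on $K$, value $1$ on $K\setminus h$, and value $0$ elsewhere. In the latter case a bill must pass all the other houses before $h$ can ratify it.

Party $i$ is *at least as desirable* as party $j$ if $v(S\cup i)\ge v(S\cup j)$ for all $S\subseteq N\setminus ij$. This holds in particular if $w^h_i\ge w^h_j$ for every $h$. Let
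$$D_{ij}=\{S\subseteq N\setminus ij: v(S\cup i)>v(S\cup j)\}.$$
The *margin* of $i$ over $j$ is
$$m_{ij}=|D_{ij}|-|D_{ji}|=\sum_{S\subseteq N\setminus ij}\operatorname{sgn}\big(v(S\cup i)-v(S\cup j)\big).$$
The *CP-majority* [10] ranks $i$ at least as high as $j$ if and only if $m_{ij}\ge0$.

**Example 2.3.** Take $\Phi_B$ and seven parties with
$$w^\ell=(6,5,4,3,3,1,1),\qquad w^u=(1,2,4,3,1,1,1).$$
Use the simple majority quotas $q^\ell=12$ and $q^u=7$. Then
$$\begin{array}{ll}
D_{12}=\{45,367\}, & D_{21}=\{35,456,457\},\\
D_{23}=\{16,17,456,457\}, & D_{32}=\{14,156,157,167,1567\},\\
D_{31}=\{24,25,256,257,2567\}, & D_{13}=\{26,27,45,267,456,457\}.
\end{array}$$
So $m_{21}=m_{32}=m_{13}=1$, and the CP-majority has a cycle.

A *tournament* on a set $V$ contains exactly one of the arcs $i\to j$ and $j\to i$ for each pair of distinct $i,j\in V$.

**Definition 2.3.** A tournament on $V$ *occurs* in a legislature with $N\supseteq V$ if $m_{ij}>0$ for each of its arcs $i\to j$. It *occurs under* $\Phi$ if it occurs in some legislature with constitution $\Phi$.

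The parties outside $V$ cannot in general be dispensed with; see Remark 3.1.

**Definition 2.4** ([4])**.** A *poset tournament* is a tournament whose vertices can be numbered so that, for all $i<j<p$, the arcs $i\to j$ and $j\to p$ imply $i\to p$.

The forward arcs then form a partial order. Its chains and antichains induce transitive subtournaments. Hence a poset tournament on $n$ vertices has a transitive subtournament on at least $\sqrt n$ vertices.

## 3 Properties of CP-margins

### 3.1 Comparisons among three parties

For distinct parties $i,j,p$, separating the coalitions that contain $p$ from those that do not gives
$$m_{ij}=\sum_{S\subseteq N\setminus ijp}\Big[\operatorname{sgn}\big(v(S\cup i)-v(S\cup j)\big)+\operatorname{sgn}\big(v(S\cup ip)-v(S\cup jp)\big)\Big].\tag{1}$$

**Lemma 3.1.** *If $i$ is at least as desirable as $j$, then $m_{ip}\ge m_{jp}$ for every other party $p$.*

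*Proof.* Expand both margins as in (1). Compare them term by term, using $v(S\cup i)\ge v(S\cup j)$ and $v(S\cup ip)\ge v(S\cup jp)$. ∎

As in the classical study of majority cycles (see, for example, [14]), we keep track of the cyclic order of three values. Their *orientation* is
$$\omega(\alpha,\beta,\gamma)=\operatorname{sgn}(\alpha-\beta)+\operatorname{sgn}(\beta-\gamma)+\operatorname{sgn}(\gamma-\alpha).$$
It equals $0$ if two of the values coincide. It equals $+1$ if they are ordered like $(2,1,0)$, $(1,0,2)$ or $(0,2,1)$, and $-1$ if they are ordered like $(0,1,2)$, $(1,2,0)$ or $(2,0,1)$.

**Definition 3.1.** Let $E\subseteq K$. An *$E$-triple* is a sequence $(X,Y,Z)$ of subsets of $K$ along which houses in $E$ can only be lost and houses outside $E$ can only be gained. Equivalently,
$$X\triangle E\subseteq Y\triangle E\subseteq Z\triangle E.$$
The triple is *positive* or *negative* if $\omega(\Phi(X),\Phi(Y),\Phi(Z))$ is $+1$ or $-1$, respectively. The set $E$ is a *split* if $\emptyset\ne E\ne K$. A split is *two-sided* if it has both a positive and a negative triple.

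We use two symmetries. First, reversing an $E$-triple gives an $E^c$-triple of the opposite orientation. Second, $(Z^c,Y^c,X^c)$ is again an $E$-triple, and its orientation under $\Phi^*$ equals that of $(X,Y,Z)$ under $\Phi$. So $\Phi$ and $\Phi^*$ have the same two-sided splits.

A sequence of parties is *$E$-ordered* if their weights are non-increasing in each house of $E$ and non-decreasing in each other house.

**Lemma 3.2.** *If $(i,j,p)$ is $E$-ordered and no $E$-triple is positive, then $m_{ip}\ge m_{ij}+m_{jp}$.*

*Proof.* By (1), for any three parties the number $m_{ij}+m_{jp}+m_{pi}$ equals
$$\sum_{S\subseteq N\setminus ijp}\Big[\omega\big(v(S\cup i),v(S\cup j),v(S\cup p)\big)+\omega\big(v(S\cup ij),v(S\cup ip),v(S\cup jp)\big)\Big].\tag{2}$$
Along both triples of coalitions in (2), the weight is non-increasing in the houses of $E$ and non-decreasing in the others. Their images under $\kappa$ are therefore $E$-triples, and no term is positive. ∎

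**Remark 3.1.** If $|N|=3$, the sum (2) has absolute value at most $2$. So the cyclic triangle, which occurs in Example 2.3, cannot occur without further parties.

### 3.2 Building legislatures

We first show that legislatures with the same weights can be added. Part (b) uses the constant-sum extension of a simple game (see [16]) in each house.

**Lemma 3.3.** *Consider $t\ge3$ legislatures on $V$ with the same weights and with quota vectors $q_1,\dots,q_t$. Let $m^s$ and $m^{*s}$ be the margins of the $s$-th legislature under $\Phi$ and under $\Phi^*$. Then, under $\Phi$:*

*(a) some legislature with $|V|+t$ parties has margins $\sum_s m^s$ on $V$;*

*(b) some legislature with $|V|+t+1$ parties, in which every house has odd total weight and decides by simple majority, has margins $\sum_s(m^s+m^{*s})$ on $V$.*

*Proof.* (a) Choose an integer $L>\max_hw^h(V)$. Form $N$ by adding parties $z_1,\dots,z_t$ with $w^h_{z_s}=L+q^h_s$. Set the quota of house $h$ to
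$$Q^h=\sum_s w^h_{z_s}-L.$$
A coalition containing every $z_s$ carries all houses. A coalition missing two or more of them carries none. Such coalitions contribute nothing to the margins on $V$. A coalition $S$ that misses $z_s$ and no other new party carries $h$ if and only if $w^h(S\cap V)\ge q_s^h$. These coalitions contribute $m^s$.

(b) In the legislature just built,
$$2Q^h-w^h(N)\ge(t-2)L-w^h(V)\ge1.$$
Add a party $z_0$ with weight $2Q^h-1-w^h(N)$ in house $h$. The total weight becomes $2Q^h-1$, so $Q^h$ is the simple majority quota. The coalitions without $z_0$ still contribute $\sum_sm^s$.

Let $i,j\in V$ and $S\subseteq N\setminus ij$, and put $S'=N\setminus(S\cup ij)$. The coalitions $S\cup iz_0$ and $S'\cup j$ are complementary, so they carry complementary sets of houses. The same holds with $i$ and $j$ exchanged. Hence
$$v(S\cup iz_0)-v(S\cup jz_0)=\Phi^*(\kappa(S'\cup i))-\Phi^*(\kappa(S'\cup j)).$$
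By (a) applied to $\Phi^*$, the coalitions containing $z_0$ contribute $\sum_sm^{*s}$. ∎

The assumption $t\ge3$ is harmless, since a legislature with all quotas zero has zero margins.

We now define the legislatures to be added. Fix $V=\{1,\dots,n\}$ and $E\subseteq K$, and put
$$w_i^h=\begin{cases}2^n+2^{n-i}&\text{if }h\in E,\\ 2^n-2^{n-i}&\text{if }h\notin E.\end{cases}$$
Let $A\subseteq V$ and let $(X,Y,Z)$ be an $E$-triple. The *block* $[A;X,Y,Z]$ is the legislature on $V$ with these weights in which the quota of house $h$ is
$$0,\qquad w^h(A),\qquad w^h(A)+1,\qquad w^h(V)+1,$$
according as $h$ belongs to three, two, one or none of the terms $X,Y,Z$.

The numbers $x(S)=\sum_{i\in S}2^{n-i}$ are distinct and smaller than $2^n$. A set $S$ with $|S|=|A|$ is *above* $A$ if $x(S)>x(A)$, and *below* $A$ if $x(S)<x(A)$. Let $\psi_A(i)$ be the number of sets above $A$ that contain $i$, and let $\bar\psi_A=\psi_A+\mathbf 1_A$.

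We regard margins on $V$ as arrays indexed by the pairs $i<j$. For $f:V\to\mathbb Z$ and $A\subseteq V$, define the arrays
$$\nabla f(i,j)=f(i)-f(j),\qquad c_A(i,j)=\begin{cases}1&\text{if }i\notin A\text{ and }j\in A,\\0&\text{otherwise.}\end{cases}$$

**Lemma 3.4.** *Let $\alpha,\beta,\gamma$ be the values of $X,Y,Z$. The margin array of $[A;X,Y,Z]$ is*
$$\omega(\alpha,\beta,\gamma)\,c_A+\operatorname{sgn}(\alpha-\gamma)\,\nabla\psi_A+\operatorname{sgn}(\beta-\gamma)\,\nabla\mathbf 1_A.\tag{3}$$

*Proof.* In every house, a coalition with more members has strictly larger weight. So $\kappa$ is constant on the coalitions of any fixed size other than $|A|$, and these contribute nothing. Among the coalitions of size $|A|$, those above $A$ carry $X$, the coalition $A$ carries $Y$, and those below $A$ carry $Z$.

Fix $i<j$, so that $x(S\cup i)>x(S\cup j)$ for every $S\subseteq V\setminus ij$. Only three kinds of pairs $(S\cup i,S\cup j)$ can contribute.

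1. The first set is above $A$ and the second is $A$. There are $c_A(i,j)$ such pairs, each contributing $\operatorname{sgn}(\alpha-\beta)$.
2. The first set is $A$ and the second is below $A$. There are $c_A(i,j)+\nabla\mathbf 1_A(i,j)$ such pairs, each contributing $\operatorname{sgn}(\beta-\gamma)$.
3. The first set is above $A$ and the second is below $A$. Each such pair contributes $\operatorname{sgn}(\alpha-\gamma)$.

The number $\nabla\psi_A(i,j)$ counts the pairs whose first set is above $A$ and whose second is not. So there are $\nabla\psi_A(i,j)-c_A(i,j)$ pairs of the third kind. Adding the contributions gives (3). ∎

From now on we identify a block with its margin array.

**Lemma 3.5.** *Let $E$ be a split and $A\subseteq V$. Each of $\pm\nabla\mathbf 1_A$ is a sum of two blocks. If some $E$-triple has orientation $\varepsilon\in\{-1,1\}$, then $\varepsilon c_A$ is a sum of at most four blocks.*

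*Proof.* For a house $h$, choose $B$ with $\Phi(B)<\Phi(B\cup h)$. Put $(X,Z)=(B\cup h,B)$ if $h\in E$, and $(X,Z)=(B,B\cup h)$ otherwise. By (3), the blocks $[A;X,Z,Z]$ and $[A;X,X,Z]$ equal $\nabla\psi_A$ and $\nabla\bar\psi_A$ in the first case, and their negatives in the second. Both cases arise because $E$ is a split.

The first claim follows from $\nabla\mathbf 1_A=\nabla\bar\psi_A-\nabla\psi_A$. For the second, write (3) as
$$\varepsilon c_A+s\nabla\bar\psi_A+(s'-s)\nabla\psi_A,\qquad s=\operatorname{sgn}(\beta-\gamma),\quad s'=\operatorname{sgn}(\alpha-\gamma).$$
At most three further blocks cancel the last two terms. ∎

## 4 Main results

### 4.1 A characterization for two houses

We begin with the restriction that two houses impose. It allows ties and holds for arbitrary quotas.

**Lemma 4.1.** *Let $K=\{\ell,u\}$ and $\Phi(\ell)\ge\Phi(u)$. Let $i,j,p$ be distinct parties with $w^\ell_i\ge w^\ell_j\ge w^\ell_p$. If $m_{ij}\ge0$ and $m_{jp}\ge0$, then $m_{ip}\ge\min\{m_{ij},m_{jp}\}$.*

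*Proof.* If $w^u_i\ge w^u_j$, then $i$ is at least as desirable as $j$, and Lemma 3.1 gives $m_{ip}\ge m_{jp}$. If $w^u_j\ge w^u_p$, the same lemma gives $m_{ji}\ge m_{pi}$, that is, $m_{ip}\ge m_{ij}$.

Otherwise $(i,j,p)$ is $E$-ordered for $E=\{\ell\}$. The only $E$-triples with three distinct terms are $(\ell,\ell u,u)$ and $(\ell,\emptyset,u)$. When their values are distinct, they are ordered like $(1,2,0)$ and $(2,0,1)$, respectively. Neither is positive, so Lemma 3.2 applies. ∎

For the converse, we express any poset tournament through the arrays of Lemma 3.5.

**Lemma 4.2.** *Let $T$ be a poset tournament on $V=\{1,\dots,n\}$, numbered as in Definition 2.4. For $p\in V$ put*
$$U_p=\{p\}\cup\{i<p:i\to p\},\qquad W_p=\{j>p:p\to j\},\qquad g_p=-\nabla\mathbf 1_{W_p}-c_{U_p\cup W_p}.$$
*Then, for $i<j$, the sum $\sum_pg_p(i,j)$ is positive if $i\to j$ and negative if $j\to i$.*

*Proof.* Let $O_p=V\setminus(U_p\cup W_p)$. Since $i<j$, we cannot have both $i\in W_p$ and $j\in U_p$. Among the other eight placements of $i$ and $j$ in $U_p,W_p,O_p$, exactly three give $g_p(i,j)\ne0$.

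1. If $i\in U_p$ and $j\in W_p$, then $g_p(i,j)=1$. Here $i=p$ or $i\to p\to j$ with $i<p<j$, so $i\to j$.
2. If $i\in W_p$ and $j\in O_p$, then $g_p(i,j)=-1$. Here $i\to j$ would force $j\in W_p$, so $j\to i$.
3. If $i\in O_p$ and $j\in U_p$, then $g_p(i,j)=-1$. Here $i\to j$ would force $i\in U_p$, so $j\to i$.

Thus no term has the wrong sign. Moreover, $g_i(i,j)=1$ if $i\to j$, and $g_j(i,j)=-1$ if $j\to i$. ∎

**Theorem 4.1.** *For a tournament $T$ on $n$ vertices, the following are equivalent.*

*(a) $T$ occurs under the bicameral constitution $\Phi_B$.*

*(b) $T$ is a poset tournament.*

*(c) $T$ occurs under $\Phi_B$ in a legislature with $7n+1$ parties, in which both houses have an odd number of seats and decide by simple majority.*

*Proof.* Clearly (c) implies (a).

(a) ⇒ (b). Number the vertices by non-increasing weight in the Lower House and apply Lemma 4.1.

(b) ⇒ (c). Take $E=\{\ell\}$. On the sets $\emptyset,u,\ell,\ell u$, the constitution $\Phi_B$ has values $0,0,1,2$, and its dual has values $-2,-1,0,0$. Lemma 3.4 gives the following margins.

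| Block | Under $\Phi_B$ | Under $\Phi_B^*$ | Total |
|---|---|---|---|
| $[A;\ell,\ell u,u]$ | $-c_A+\nabla\bar\psi_A$ | $\nabla\bar\psi_A$ | $-c_A+2\nabla\bar\psi_A$ |
| $[A;\ell,\ell,\ell u]$ | $-\nabla\bar\psi_A$ | $0$ | $-\nabla\bar\psi_A$ |
| $[A;\ell,\ell u,\ell u]$ | $-\nabla\psi_A$ | $0$ | $-\nabla\psi_A$ |
| $[A;\ell,\emptyset,\emptyset]$ | $\nabla\psi_A$ | $\nabla\psi_A$ | $2\nabla\psi_A$ |

The first total plus twice the second is $-c_A$. The last three totals add up to $-\nabla\mathbf 1_A$. So each array $g_p$ of Lemma 4.2 is a sum of six totals. Lemma 3.3(b) with $t=6n$ gives a legislature of the required kind whose margins on $V$ are $\sum_pg_p$. ∎

**Corollary 4.1.** *Of the $2^{n(n-1)/2}$ tournaments on $\{1,\dots,n\}$, the number that occur under $\Phi_B$ is $2^{n^2/4+o(n^2)}$.*

*Proof.* A poset tournament is determined by a numbering and a partial order. There are $n!$ numberings and $2^{n^2/4+o(n^2)}$ partial orders [11]. Conversely, any set of arcs from $\{1,\dots,\lfloor n/2\rfloor\}$ to the remaining vertices is the set of forward arcs of a poset tournament. ∎

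### 4.2 A classification for any number of houses

By Lemma 3.5, what we can build depends on which orientations a split offers. The next two lemmas determine this.

**Lemma 4.3.** *If $\Phi$ is not elementary, some split has a negative triple.*

*Proof.* By reversal, it suffices to find a split with a triple taking three distinct values. Suppose there is none. Choose $B$ with $\bot<\mu=\Phi(B)<\top$; then $B$ is a split. The $B$-triples $(B,K,B^c)$ and $(B,\emptyset,B^c)$ force $\Phi(B^c)=\mu$.

Given a house $h$, let $C$ be the one of $B,B^c$ that contains $h$. Both $(K,C,h)$ and $(K\setminus h,C^c,\emptyset)$ are $(K\setminus h)$-triples. Together with monotonicity, they force $\Phi(h)=\Phi(K\setminus h)=\mu$. This holds for every $h$, so all sets other than $\emptyset$ and $K$ have value $\mu$. Thus $\Phi$ is elementary, a contradiction. ∎

**Lemma 4.4.** *Let $k\ge3$ and suppose that $\Phi$ is not elementary. Then $\Phi$ has no two-sided split if and only if $\Phi$ or $\Phi^*$ is a ratification constitution.*

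*Proof.* (⇐) By duality, assume that $\Phi$ is a ratification constitution with ratifying house $h$. An $E$-triple with three distinct values consists of $K$, $K\setminus h$ and a set of value $0$. The middle term of an $E$-triple contains the intersection of the outer terms, so the set of value $0$ is not in the middle. If $h\in E$, then $K$ precedes $K\setminus h$ and the triple is positive. If $h\notin E$, then $K\setminus h$ precedes $K$ and the triple is negative.

(⇒) Suppose that no split is two-sided. Call a house $h$ *dominant* if $\Phi(h)\ge\Phi(K\setminus h)$.

*Case 1: some non-dominant house $h$ has $(\Phi(h),\Phi(K\setminus h))\ne(\bot,\top)$.*

Put $F=K\setminus h$, $a=\Phi(h)$ and $b=\Phi(F)$. Passing to the dual if necessary, we may assume that $\bot\le a<b<\top$. The $F$-triple $(F,K,h)$ has values $(b,\top,a)$ and is negative. Hence no $F$-triple is positive.

Let $X\subseteq F$. The $F$-triples $(F,X,\emptyset)$ and $(K,X\cup h,h)$ show that
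$$\Phi(X)\in\{\bot,b\},\qquad\Phi(X\cup h)\in\{a,\top\}.$$
The pair $(\Phi(X),\Phi(X\cup h))$ cannot be $(b,a)$, by monotonicity. It cannot be $(\bot,\top)$, since $(F,X,X\cup h)$ would then be positive. So it is $(b,\top)$, in which case we call $X$ *high*, or $(\bot,a)$, in which case we call $X$ *low*. The set $F$ is high, and every subset of $F$ containing a high set is high.

Suppose that $X$ and $Y$ are high and $X\cap Y$ is low. Then $X\ne F$, so $E=X\cup h$ is a split. The $E$-triple $(E,X,X\cap Y)$ has values $(\top,b,\bot)$ and is positive. The $E$-triple $(E,X\cap Y,Y)$ has values $(\top,\bot,b)$ and is negative. This is impossible, so there is a least high set $X_0$. Any house in $F\setminus X_0$ would be irrelevant. Therefore $F$ is the only high set.

Finally, take $h'\in F$ and $E=\{h,h'\}$. Since $k\ge3$, the set $E$ is a split and $\{h'\}$ is low. The $E$-triple $(E,K,F)$ has values $(a,\top,b)$ and is positive. The $E$-triple $(E,K,F\setminus h')$ has values $(a,\top,\bot)$ and is negative unless $a=\bot$. So $a=\bot$, and $\Phi$ is a ratification constitution.

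*Case 2: every non-dominant house $h$ has $\Phi(h)=\bot$ and $\Phi(K\setminus h)=\top$.*

We show that this case is impossible. Choose $B$ with $\bot<\mu=\Phi(B)<\top$.

Let $h$ be any non-dominant house and $F=K\setminus h$. The $F$-triple $(F,B,h)$ is positive, so no $F$-triple is negative. If $\Phi(X)<\Phi(X\cup h)$, the $F$-triples $(F,X,X\cup h)$ and $(X,X\cup h,h)$ force $\Phi(X\cup h)=\top$ and $\Phi(X)=\bot$. Thus adding a non-dominant house either leaves the value unchanged or raises it from $\bot$ to $\top$.

Let $H$ be the set of dominant houses. Adding or deleting non-dominant houses one at a time gives $\Phi(B\cap H)=\Phi(B\cup H^c)=\mu$. Hence $B$ contains one dominant house and misses another. For distinct $h,h'\in H$,
$$\Phi(h)\le\Phi(K\setminus h')\le\Phi(h')\le\Phi(K\setminus h)\le\Phi(h).$$
So all the values $\Phi(h)$ and $\Phi(K\setminus h)$ with $h\in H$ coincide, and comparison with $B$ shows that they equal $\mu$. Consequently, a set meeting $H$ has value at least $\mu$, and a set not containing $H$ has value at most $\mu$.

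A set of value $\bot$ is therefore disjoint from $H$, and adding a non-dominant house cannot raise its value to $\top$. So a non-dominant house would be irrelevant. It follows that $H=K$. Then all sets other than $\emptyset$ and $K$ have value $\mu$, and $\Phi$ is elementary, a contradiction. ∎

**Theorem 4.2.** *Let $\Phi$ be a constitution with $k$ houses.*

*(i) If $\Phi$ is elementary, the CP-majority is a ranking in every legislature. The tournaments that occur are exactly the transitive ones.*

*(ii) If $\Phi$ is not elementary and $k=2$, the tournaments that occur are exactly the poset tournaments.*

*(iii) If $k\ge3$ and $\Phi$ or $\Phi^*$ is a ratification constitution, every poset tournament occurs. Any tournament on $n$ vertices that occurs has a transitive subtournament on at least $n^{1/2^k}$ vertices. In particular, not every tournament occurs.*

*(iv) In all other cases, every antisymmetric integer matrix is the matrix of margins among some of the parties of a legislature. Every total relation on $n$ elements, with or without ties, is the restriction of the CP-majority of a legislature with at most $25n$ parties.*

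*Proof.* (i) Take the values of $\Phi$ to be $0,1$ or $0,1,2$, and put $\eta_i=\sum_{S\ni i}v(S)$. Then
$$\eta_i-\eta_j=\sum_{S\subseteq N\setminus ij}\big(v(S\cup i)-v(S\cup j)\big).$$
If all terms lie in $\{-1,0,1\}$, this equals $m_{ij}$. If some term equals $2$, then $S\cup i$ carries every house and $S\cup j$ carries none. So $w^h_i>w^h_j$ for all $h$, no term is negative, and both $m_{ij}$ and $\eta_i-\eta_j$ are positive. A term equal to $-2$ is symmetric. Hence the CP-majority is the ranking by $\eta$, which is the Banzhaf ranking of $v$.

Conversely, take $E=K$. The block $[\{p\};K,K,\emptyset]$ has margin $1$ on the pairs with $i\le p<j$ and $0$ elsewhere. Summing over $p$ and applying Lemma 3.3(a) gives the transitive tournament.

(ii) For any non-elementary $\Phi$, Lemma 4.3 provides a split with a negative triple. By Lemma 3.5, each array $g_p$ of Lemma 4.2 is then a sum of blocks. By Lemma 3.3(a), every poset tournament occurs. When $k=2$, name the houses so that $\Phi(\ell)\ge\Phi(u)$. Lemma 4.1 shows that no other tournament occurs.

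(iii) Poset tournaments occur by the argument in (ii). Suppose that $T$ occurs and has $n$ vertices. Sort these by non-increasing weight in one house. By the Erdős–Szekeres theorem [6], any sequence of $r$ numbers has a monotone subsequence of length at least $\sqrt r$. Applying this in each remaining house leaves at least $n^{1/2^{k-1}}$ vertices that are $E$-ordered for some $E\ne\emptyset$.

If $E=K$, each of these parties is at least as desirable as the later ones, so they induce a transitive tournament. Otherwise $E$ is a split, and by Lemma 4.4 it is not two-sided. Reversing the sequence and replacing $E$ by $E^c$ if necessary, we may assume that no $E$-triple is positive. By Lemma 3.2, these vertices induce a poset tournament, which has a transitive subtournament on at least $n^{1/2^k}$ vertices.

For every $n$ there is a tournament on $n$ vertices with no transitive subtournament on more than $2\log_2n+1$ vertices [5]. For large $n$, such a tournament does not occur.

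(iv) Every constitution with one house is elementary, so here $k\ge3$. By Lemma 4.4 there is a two-sided split. By Lemma 3.5, each of $\pm c_A$ is a sum of at most four blocks.

For $p\in V$ and $A\subseteq\{1,\dots,p-1\}$, the array
$$c_A+c_{\{p\}}-c_{A\cup p}$$
equals $1$ on the pairs $(i,p)$ with $i\in A$, and $0$ on all other pairs $i<j$. This array and its negative are each sums of at most twelve blocks. Taking $A$ to be a singleton shows that every integer array is a sum of blocks. An array with entries in $\{-1,0,1\}$ needs only two sets $A$ for each $p$, and hence at most $24n$ blocks. Lemma 3.3(a) completes the proof. ∎

**Example 4.1.** Every constitution with at least three houses and at least four values falls under (iv). This includes the sequential constitution for $k\ge3$.

The constitution $\Phi(X)=|X|$ is elementary for $k=2$ and falls under (iv) for $k\ge3$. For two houses it differs from $\Phi_B$ only in the value given to carrying the Upper House alone. So the cycles under $\Phi_B$ disappear if the two houses are valued equally.

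## 5 Case study

We return to $\Phi_B$ and relate cycles to two other solutions characterized in [2], the lex-cel and the dual-lex of Bernardi, Lucchetti and Moretti [3]. We need only the first step of each definition. Lex-cel ranks $i$ strictly above $j$ if $i$ belongs to more coalitions of the best class. Dual-lex does so if $i$ belongs to fewer coalitions of the worst class.

**Proposition 5.1.** *Suppose that, under $\Phi_B$, the strict CP-majority has a cycle of any length. Then there are parties with $w_i^\ell>w_j^\ell>w_p^\ell$ that dual-lex ranks strictly in the order $i,j,p$ and lex-cel ranks strictly in the order $p,j,i$.*

*Proof.* Number the parties by non-increasing $w^\ell$. For $i<j$, put $i\to j$ if $m_{ij}\ge0$, and $j\to i$ otherwise. This tournament contains the strict CP-majority. It therefore has a cycle, and hence a cyclic triangle on some $i<j<p$. Lemma 4.1 excludes one direction of the triangle, so
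$$m_{ij}<0,\qquad m_{jp}<0,\qquad m_{ip}\ge0.$$
By Lemma 3.1, $j$ is not at least as desirable as $i$, and $p$ is not at least as desirable as $j$. Thus $D_{ij}$ and $D_{jp}$ are non-empty. We treat the pair $(i,j)$; the argument for $(j,p)$ is the same.

Since $m_{ij}<0$, we have $w^u_j>w^u_i$. So for $S\in D_{ij}$, the coalition $S\cup i$ carries the Lower House and $S\cup j$ does not. Hence $w^\ell_i>w^\ell_j$, and $i$ belongs to fewer coalitions of value $0$ than $j$.

For $S\in D_{ji}$, both $S\cup i$ and $S\cup j$ carry the Lower House, so $v(S\cup j)=2$ and $v(S\cup i)=1$. Hence $j$ belongs to at least $|D_{ji}|-|D_{ij}|>0$ more coalitions of value $2$ than $i$. ∎

In the Dutch data of [2], lex-cel strictly reverses the order of Lower House seats only on the following pairs.

| More seats in the Lower House | Preferred by lex-cel |
|---|---|
| SP | CDA |
| CU | GL |
| GrKO, GrBvK | 50PLUS |
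| Houwers, Klein, Van Vliet | OSF |

No party appears in both columns, so there is no triple as in Proposition 5.1. The absence of cycles found by computation in [2] therefore follows from the seat counts and the lex-cel ranking, without computing any CP-margin.

The data also illustrate Lemma 3.2. The parties GrKO, Van Vliet and OSF have weights $(2,0)$, $(1,0)$ and $(0,1)$, so they are $\{\ell\}$-ordered. The counts in [2] give margins $512$ and $67$ for the two consecutive pairs, and $611\ge512+67$ for the outer pair.

## 6 Final remarks

A constitution guarantees a transitive CP-majority for all seats and quotas exactly when it is elementary. Every other constitution admits all poset tournaments, and with two houses it admits no others.

Three questions remain open. First, for ratification constitutions with at least three houses, Theorem 4.2(iii) bounds the class of tournaments that occur but does not determine it. Second, Lemma 4.1 also restricts relations with ties, but for two houses we have characterized only the relations without ties. Third, our construction uses additional parties. Remark 3.1 shows that they are sometimes necessary, but we do not know whether every sufficiently large poset tournament is the CP-majority of an entire bicameral legislature.
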